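# Marginal Problem in All Calculi with Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of attribute sets is *solvable* in a calculus of uncertainty if, for all finite frames, pairwise compatible knowledge representations on its members are always marginals of one global representation. Studený proved for five calculi that solvability is equivalent to the running intersection property. We classify the solvable collections in every *calculus with cores*, that is, every calculus whose representations can be carried along arbitrary maps of finite frames and have supports behaving in the usual way. The possible answers are three infinite series of classes and the class of all collections, and each of them occurs. We also sharpen the theorem within the five calculi. For $n\ge2$, pairwise compatibility implies global consistency for all representations supported on at most $n$ configurations each iff the graph of the collection is chordal and every clique with at most $n+1$ attributes lies in a member. Finally, for coherent lower probabilities and for 2-monotone capacities, a collection is solvable iff its maximal members are pairwise disjoint.

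## 1 Introduction

Suppose that several experts describe overlapping groups of attributes. Their descriptions can come from a single global description only if any two of them agree on the attributes they share. A collection $\mathcal S$ of attribute sets is called solvable if this condition is always sufficient.

Vorob'ev [17] and Kellerer [11] found the solvable collections for probability measures, and Beeri, Fagin, Maier and Yannakakis [5] found them for relations. They are the collections with the *running intersection property*: the members can be listed so that each meets the union of its predecessors in a subset of one predecessor. Studený [15, Proposition 2] established this answer for

- probability measures,
- database relations,
- natural conditional functions (NCFs),
- possibility measures,
- basic probability assignments (BPAs).

The list has grown since. Miranda and Zaffalon [14] treat desirable gambles and lower previsions. Atserias and Kolaitis treat bags [1] and relations with values in a positive commutative monoid [2]. For these monoids they show that the running intersection property is always necessary, and is sufficient exactly when the monoid has the transportation property. The fact that sufficiency follows from the gluing of two representations is used in [15] and appears in abstract form in [4].

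These results decide whether the answer in a given calculus is the running intersection property. We ask what the answer can be in an arbitrary calculus, assuming only the two axioms on supports in Definition 1.

Join two attributes by an edge if they lie in a common member of $\mathcal S$. Let $h(\mathcal S)$ be the least cardinality of a clique of this graph contained in no member, or $\infty$ if there is none. For $3\le d\le\infty$ consider the following classes.

| class | graph of $\mathcal S$ | further condition |
|---|---|---|
| $\mathbf A_d$ | complete | $h(\mathcal S)\ge d$ |
| $\mathbf B_d$ | all components complete | $h(\mathcal S)\ge d$ |
| $\mathbf C_d$ | chordal | $h(\mathcal S)\ge d$ |
| $\mathbf U$ | arbitrary | none |

By [5], $\mathbf C_\infty$ is the class of collections with the running intersection property. Our main result, Proposition 2, says that the classes of solvable collections of calculi with cores are exactly

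$$\mathbf A_d\ \ (3\le d\le\infty),\qquad \mathbf B_d,\ \mathbf C_d\ \ (4\le d\le\infty),\qquad \mathbf U .$$

The new classes matter already in the five calculi above. If each prescribed representation is supported on at most $n\ge2$ configurations, the exact condition is membership in $\mathbf C_{n+2}$ (Consequence 1).

Some earlier work on relations is close to parts of ours. Van Beek and Dechter [16] bound the required level of local consistency by the tightness of the constraints. Chordality together with the covering of small cliques occurs in Ma's study [12] of relations whose fibres have a Helly property. The interplay of existence and uniqueness in Lemmas 3 and 4 has an analogue for subalgebras of products [3, 7]. Stronger local tests, which we do not consider, are studied for relations in [10].

Section 2 introduces the calculi. Section 3 treats representations with small supports. Section 4 proves the classification and applies it to lower probabilities.

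## 2 Basic definitions

A *frame* is a nonempty finite set.

**Definition 1 (calculus with cores)**
A *calculus with cores* $K$ assigns to each frame $X$ a nonempty set $K(X)$ of *representations*. It assigns to each map $f:X\to Y$ a map $f_*:K(X)\to K(Y)$, with $\mathrm{id}_*=\mathrm{id}$ and $(g\circ f)_*=g_*\circ f_*$. Every $k\in K(X)$ has a nonempty *core* $c(k)\subset X$ such that

**(A1)** $c(f_*k)=f(c(k))$;

**(A2)** if $f,g:X\to Y$ agree on $c(k)$, then $f_*k=g_*k$.

The *size* of $k$ is $|c(k)|$.

These are essentially the taut functors of category theory [13]. Until Example 2, "calculus" means calculus with cores. The five calculi fit as follows.

| representation | image under $f$ | core |
|---|---|---|
| probability measure | sum over preimages | points of positive probability |
| nonempty relation $R$ | $f(R)$ | $R$ |
| NCF | minimum over preimages | points of finite rank |
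| possibility distribution | maximum over preimages | points of positive possibility |
| BPA | mass of $E$ moved to $f(E)$ | union of the focal elements |

Here NCFs may take the value $\infty$. This does not change the solvable collections: replacing $\infty$ by an integer above all finite ranks in the data affects neither compatibility nor consistency.

A *collection* $\mathcal S$ is a finite nonempty family of nonempty finite sets of attributes, and $N=\bigcup\mathcal S$. Given frames $X_v$ for $v\in N$, put $X_A=\prod_{v\in A}X_v$, so that $X_\emptyset$ has one point. The projection of $x$ to $X_A$ is written $x_A$. The *marginal* $k^A$ is the image of $k$ under this projection.

**Definition 2 (compatibility, consistency, solvability)**
Representations $k_S\in K(X_S)$, $S\in\mathcal S$, are *pairwise compatible* if $(k_S)^{S\cap T}=(k_T)^{S\cap T}$ for all $S,T\in\mathcal S$. They are *globally consistent* if some *global* representation $k\in K(X_N)$ has $k^S=k_S$ for all $S\in\mathcal S$. The collection $\mathcal S$ is *solvable* in $K$ if compatibility implies consistency for every choice of frames.

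For disjoint $S,T$ the compatibility condition is void in normalized calculi, including the five above.

A *face* of $\mathcal S$ is a subset of a member. Pairwise compatible representations amount to a family $(k_A)$ indexed by all faces, with $(k_A)^B=k_B$ for $B\subset A$. Solvability therefore depends only on the faces. We shall use the special collections

- $\mathcal H_m$ ($m\ge2$), consisting of all $(m-1)$-element subsets of an $m$-element set;
- the path $\mathcal P=\{\{1,2\},\{2,3\}\}$;
- the cycles $\mathcal Z_m=\{\{1,2\},\dots,\{m-1,m\},\{m,1\}\}$, $m\ge4$.

For $\emptyset\ne W\subset N$, the *contraction* $\mathcal S\wedge W$ consists of the maximal faces contained in $W$. Our first lemma is the general form of [15, Lemma 1].

**Lemma 1** Compatible but inconsistent representations on $\mathcal S\wedge W$ yield such representations on $\mathcal S$, with the same maximal size. In particular, contractions of solvable collections are solvable.

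**Proof:** Give the attributes outside $W$ one-point frames, identify $X_S$ with $X_{S\cap W}$, and put $k_S=k_{S\cap W}$. □

If $W$ is a smallest clique that is not a face, then $\mathcal S\wedge W$ is $\mathcal H_{h(\mathcal S)}$. Likewise, two non-adjacent attributes give $\mathcal H_2$, an induced path on three attributes gives $\mathcal P$, and a chordless cycle of length $m\ge4$ gives $\mathcal Z_m$.

## 3 Marginal problem for small representations

We first recall two constructions from [15].

**Example 1** All frames are $\{0,1\}$.

$\boxed{\text{a}}$ On $\mathcal Z_m$ take the uniform measure on $\{01,10\}$ for one member, and on $\{00,11\}$ for the others. These measures have size 2 and are pairwise compatible. No configuration projects into all their cores.

$\boxed{\text{b}}$ On each member of $\mathcal H_m$, $m\ge3$, take the uniform measure on the $m-1$ unit vectors. These measures are pairwise compatible by symmetry. A configuration projecting into all their cores would satisfy $\sum_{v\ne j}x_v=1$ for each $j$. All its coordinates would then be equal, which is impossible.

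By (A1), both families are inconsistent in every calculus in which they can be rewritten with the same cores. In the five calculi we use the measure itself, its support, the NCF with values $0$ and $\infty$, the indicator of the support, and the BPA with singleton focal elements. Each of these rewritings respects marginals.

The next result shows that the size in $\boxed{\text{b}}$ cannot be lowered in any calculus.

**Proposition 1** Let $n\ge1$, and suppose that every subset of $N$ with at most $n+1$ attributes is a face of $\mathcal S$. In any calculus with cores, pairwise compatible representations of size at most $n$ on $\mathcal S$ have exactly one global representation. Its size is at most $n$.

**Proof:** For a face $A$ put $R_A=c(k_A)$. By (A1), $|R_A|\le n$, and $R_A$ projects onto $R_B$ for $B\subset A$. Call $t\in X_W$ *admissible* if $t_A\in R_A$ for all faces $A\subset W$.

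$\boxed{1.}$ *For $v\notin W$, every admissible $t\in X_W$ has an admissible extension to $W\cup\{v\}$.*

Take a counterexample with $|W|$ least. If $|W|\le n$, then $W\cup\{v\}$ is a face, and $t\in R_W$ extends to a point of $R_{W\cup\{v\}}$. Hence $|W|>n$.

For each $y\in R_{\{v\}}$ choose a minimal set $U_y\subset W$ such that $U_y\cup\{v\}$ is a face and
$$(t_{U_y},y)\notin R_{U_y\cup\{v\}}.$$
The restriction of $t$ to $\bigcup_yU_y$ has no admissible extension to $v$, so $\bigcup_yU_y=W$.

Let $u\in U_y$. By minimality of $U_y$, the point $(t_{U_y\setminus\{u\}},y)$ is a projection of a point of $R_{U_y\cup\{v\}}$. That point has $v$-coordinate $y$, and on $U_y$ it differs from $t$ exactly at $u$.

Fix $U\subset W$ with $|U|=n$, so that $U\cup\{v\}$ is a face. For a given $y$ put $V=U\cap U_y$. Projecting the points just found for $u\in V$ gives $|V|$ distinct points of $R_{V\cup\{v\}}$ with $v$-coordinate $y$. If $V\ne U_y$, then $(t_V,y)$ is one more such point. All of them are projections of points of $R_{U\cup\{v\}}$. Therefore
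$$|R_{U\cup\{v\}}|\ \ge\ \sum_y|U\cap U_y|+|\{y:\ U_y\not\subset U\}|\ \ge\ n+1,$$
because the sets $U_y$ cover $W$ and $U\ne W$. This is a contradiction.

$\boxed{2.}$ *The set $R$ of admissible points of $X_N$ projects onto every $R_A$, and $|R|\le n$.*

The first assertion follows from step 1. For the second we use Bondy's observation [8]. If two given points agree on a set of attributes, adding an attribute at which they differ increases the number of distinct projections. Hence any $s$ points can be distinguished by at most $s-1$ attributes. If $R$ had $n+1$ points, some face $A$ with $|A|\le n$ would have $|R_A|>n$.

$\boxed{3.}$ *Construction of $k$.*

Call a face $T$ *separating* if the projection to $X_T$ is injective on $R$. Choose $\sigma_T:X_T\to X_N$ with $\sigma_T(x_T)=x$ for $x\in R$, and put $k(T)=(\sigma_T)_*k_T$. This representation has core $R$, and its marginal on $T$ is $k_T$ by (A2).

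If $T\subset T'$ are separating faces, the maps $z\mapsto\sigma_T(z_T)$ and $\sigma_{T'}$ agree on $R_{T'}$. Thus
$$k(T)=k(T').\tag{1}$$
By step 2 there is a separating face $T_0$ with $|T_0|\le n-1$. Put $k=k(T_0)$.

$\boxed{4.}$ *For every face $A$ we have $k^A=k_A$.*

Choose $u_1,\dots,u_b\in A$ in turn, each increasing the number of distinct projections of $R$, until the projection to $B=\{u_1,\dots,u_b\}$ is injective on $R_A$.

We construct separating faces $T_1,\dots,T_b$. To obtain $T_i$, start from $\{u_1,\dots,u_i\}$. Add attributes of $T_{i-1}$, each increasing the number of projections, until all points of $R$ are distinguished. Then $|T_i|\le n-1$ and $T_i\subset T_{i-1}\cup\{u_i\}$. The last set is a separating face, so (1) gives $k(T_i)=k(T_{i-1})$.

Hence $k=k(T_b)$, and $k^B=k_B$ because $B\subset T_b$. Choose $\tau:X_B\to X_A$ with $\tau(z_B)=z$ on $R_A$. Both $k^A$ and $k_A$ have core $R_A$, so by (A2) both equal $\tau_*k_B$.

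$\boxed{5.}$ *Uniqueness.*

By (A1), the core of any global representation $k'$ lies in $R$. By (A2), $k'=(\sigma_{T_0})_*\big((k')^{T_0}\big)=k$. □

**Consequence 1** Let $n\ge2$. In each of the five calculi the following are equivalent:

1. All pairwise compatible representations on $\mathcal S$ of size at most $n$ are globally consistent.
2. The graph of $\mathcal S$ is chordal, and every clique with at most $n+1$ attributes is a face.

No bound is imposed here on the size of the global representation.

**Proof:** If 2 fails, then $\mathcal S$ has a contraction $\mathcal Z_m$, or a contraction $\mathcal H_m$ with $3\le m\le n+1$. Example 1 and Lemma 1 disprove 1.

Suppose 2 holds. For each clique $Q$, Proposition 1 applied to $\mathcal S\wedge Q$ gives a unique $k_Q$ with the prescribed marginals. Uniqueness implies $(k_Q)^{Q'}=k_{Q'}$ for $Q'\subset Q$. The maximal cliques of a chordal graph have the running intersection property [5]. Their representations are therefore globally consistent by [15, Proposition 2]. □

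Thus the least possible maximal size in a counterexample on $\mathcal S$ is $2$ if the graph is not chordal, and $h(\mathcal S)-1$ otherwise. Requiring condition 1 for all $n$ gives back the running intersection property.

## 4 Solvable collections

In Lemmas 2–5 we fix a calculus $K$. The first of them is the usual gluing argument.

**Lemma 2** If $\mathcal P$ is solvable, so is every collection with the running intersection property. If $\mathcal H_2$ is solvable, so is every collection of pairwise disjoint sets.

**Proof:** For two sets $I,J$, regard $I\setminus J$, $I\cap J$ and $J\setminus I$ as three attributes with product frames. This reduces $\{I,J\}$ to $\mathcal P$, and to $\mathcal H_2$ if $I\cap J=\emptyset$.

Now add the members in the running order. Each new member meets the union of its predecessors inside one of them. Its representation is therefore compatible with the one already built. □

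The next three proofs use copies of attributes. Suppose $v$ and $v'$ have the same frame, and $x_v=x_{v'}$ on the core of some marginal of $l$. By (A1) this equality holds on the core of $l$. By (A2) we may then read $v'$ instead of $v$ in any image of $l$.

**Lemma 3** Let $m\ge3$, let $\mathcal H_m$ be solvable, and let $|U|\ge m-1$. If $k,k'\in K(X_U)$ have the same marginals on all proper subsets of $U$, then $k=k'$.

**Proof:** By grouping attributes we may assume $U=\{1,\dots,m-1\}$. Add an attribute $m$ with $X_m=X_1$, and put $M=U\cup\{m\}$. Let $\delta:X_U\to X_M$ append a copy of $x_1$. Define
$$l_{M\setminus\{j\}}=(\delta_*k)^{M\setminus\{j\}}\quad(j\ne1),\qquad l_{M\setminus\{j\}}=(\delta_*k')^{M\setminus\{j\}}\quad(j\ne m).$$
For $1<j<m$ the two formulas agree, since they depend only on the common marginal on $U\setminus\{j\}$.

Any two of these representations come from the same formula, except those with $j=1$ and $j=m$. These two overlap in $U\setminus\{1\}$, where $k$ and $k'$ agree. The family is thus compatible and has a global representation $l$.

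The marginal on $M\setminus\{2\}$ shows that $x_1=x_m$ on the core of $l$. Reading attribute $1$ along with $2,\dots,m-1$ gives $k$, and reading attribute $m$ in its place gives $k'$. Hence $k=k'$. □

**Lemma 4** If $m\ge3$ and $\mathcal H_m$ is solvable, then $\mathcal H_{m+1}$ is solvable.

**Proof:** Let $(k_A)$ be compatible on the proper subsets of $N=\{0,1,\dots,m\}$. Introduce $m$ new attributes with frames $Y_i=X_0\times X_i$, $1\le i\le m$. For $1\le j\le m$ let $l_j$ be the image of $k_{N\setminus\{j\}}$ under
$$x\mapsto\big((x_0,x_i)\big)_{1\le i\le m,\ i\ne j}.$$
The $l_j$ are pairwise compatible on $\mathcal H_m$, so they have a global representation $l$.

As $m\ge3$, any two new attributes occur together in some $l_j$. Hence all copies of $x_0$ coincide on the core of $l$. Let $k\in K(X_N)$ be the image of $l$ obtained by keeping one copy; by (A2) it does not matter which. Keeping a copy with index different from $j$ shows that $k^{N\setminus\{j\}}=k_{N\setminus\{j\}}$ for $1\le j\le m$.

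Consequently $k^{N\setminus\{0\}}$ and $k_{N\setminus\{0\}}$ have the same marginals on all proper subsets of $N\setminus\{0\}$. They are equal by Lemma 3. □

**Lemma 5** If some cycle $\mathcal Z_m$, $m\ge4$, is solvable, then $\mathcal H_3$ is solvable.

**Proof:** Let $k_{\{1,2\}},k_{\{2,3\}},k_{\{1,3\}}$ be compatible. Give the attributes $4,\dots,m$ the frame $X_1$. Keep the first two representations, and place the third on $\{3,4\}$ with $1$ renamed $4$. On each remaining member of $\mathcal Z_m$ place the image of $k_{\{1\}}$ under $x\mapsto(x,x)$.

This family is compatible. On the core of a global representation we have $x_4=\dots=x_m=x_1$. Its marginal on $\{1,2,3\}$ therefore solves the original problem. □

**Definition 3 (order of a calculus)**
The *order* $d(K)$ is the least $m\ge3$ for which $\mathcal H_m$ is solvable in $K$, or $\infty$ if there is none.

The following calculi will show that no class on our list is superfluous.

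**Lemma 6**

$\boxed{\text{a}}$ For each $n\ge2$ there is a calculus of order $n+2$ in which $\mathcal P$ is solvable.

$\boxed{\text{b}}$ There is a calculus of order $3$ in which $\mathcal H_2$ is not solvable.

$\boxed{\text{c}}$ There is a calculus in which $\mathcal H_2$ and $\mathcal H_4$ are solvable but $\mathcal P$ is not.

**Proof:**

$\boxed{\text{a}}$ *Samples of $n$ records.* Take the probability measures whose values are multiples of $1/n$. Two compatible measures on $\mathcal P$ are lists of $n$ records. They can be matched according to the value of attribute $2$ and merged, so $\mathcal P$ is solvable.

Proposition 1 shows that $\mathcal H_{n+2}$ is solvable, and Example 1 shows that $\mathcal H_{n+1}$ is not. By Lemma 4 the order is $n+2$.

$\boxed{\text{b}}$ *Biased pairs.* Take the measures $\lambda\varepsilon_x+(1-\lambda)\varepsilon_y$, where $\frac12<\lambda<1$, $\varepsilon_x$ is the point mass at $x$, and $x=y$ is allowed. Every non-degenerate marginal of such a measure has the same $\lambda$, so $\mathcal H_2$ is not solvable.

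Given compatible measures on $\mathcal H_3$, the marginal of each attribute $v$ determines its heavy value $x_v$ and its light value $y_v$. These coincide in the degenerate case. Any two attributes share a member, so all non-degenerate attributes have the same $\lambda$. Then $\lambda\varepsilon_x+(1-\lambda)\varepsilon_y$ is global.

$\boxed{\text{c}}$ *Short trajectories.* Let $K(X)$ be $X^3$ with $(a,a,b)$ and $(a,b,b)$ identified. Maps act entrywise, and the core is the set of entries. Two triples can be paired entry by entry, so $\mathcal H_2$ is solvable.

A triple over $X_A$ consists of *columns* $\gamma_v\in X_v^3$, $v\in A$. On both members of $\mathcal P$ prescribe $(00,10,11)$. The columns of attribute $2$ are $(0,0,1)$ and $(0,1,1)$, so the data are compatible. Each prescribed class has only one representative, so a global triple would need both columns at attribute $2$. Thus $\mathcal P$ is not solvable.

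Say that a column *moves* at step $s\in\{1,2\}$ if its entries $s$ and $s+1$ differ. Call a triple *full* if at each step some column moves. We use three facts:

1. A full triple is the only representative of its class.
2. Two different representatives of one class differ in every non-constant column.
3. A class is determined by its marginals on at most two attributes.

The first two are immediate. For the third, note that fullness is visible on at most two attributes. A class that is not full has a unique representative of the form $(a,b,b)$, which can be read off attribute by attribute. In a full triple, each non-constant column belongs to a full marginal on at most two attributes.

Now take compatible classes on $\mathcal H_4$. If none is full, their representatives of the form $(a,b,b)$ fit together. Otherwise we may assume that $k_{\{1,2\}}$ is full. Then $k_{\{1,2,3\}}$ and $k_{\{1,2,4\}}$ are full and supply columns $\gamma_1,\dots,\gamma_4$. By fact 3 it suffices to show that $(\gamma_3,\gamma_4)$ represents $k_{\{3,4\}}$.

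This is clear if $\gamma_3$ is constant. Otherwise $\gamma_3$ moves at some step, and we choose $u\in\{1,2\}$ such that $\gamma_u$ moves at the other step. Then $k_{\{u,3\}}$ is full, so $k_{\{u,3,4\}}$ has columns $\gamma_u,\gamma_3,\gamma_4'$ for some $\gamma_4'$. Both $(\gamma_u,\gamma_4)$ and $(\gamma_u,\gamma_4')$ represent $k_{\{u,4\}}$, and fact 2 gives $\gamma_4'=\gamma_4$. □

We can now prove the main result.

**Proposition 2** Let $K$ be a calculus with cores and let $d=d(K)$. The class of collections solvable in $K$ is

- $\mathbf A_d$, if $\mathcal H_2$ is not solvable;
- $\mathbf U$, if $\mathcal H_2$ is solvable and $d=3$;
- $\mathbf B_d$, if $\mathcal H_2$ is solvable, $\mathcal P$ is not, and $d\ge4$;
- $\mathbf C_d$, if $\mathcal P$ is solvable and $d\ge4$.

Conversely, each of $\mathbf A_d$ $(3\le d\le\infty)$, $\mathbf B_d$ and $\mathbf C_d$ $(4\le d\le\infty)$, and $\mathbf U$ is the class of solvable collections of some calculus with cores.

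**Proof:** The four cases are exhaustive. They are exclusive because $\mathcal H_2$ is a contraction of $\mathcal P$.

$\boxed{1.}$ *Necessity.* Let $\mathcal S$ be solvable, and apply Lemma 1. If $h(\mathcal S)<\infty$, then $\mathcal H_{h(\mathcal S)}$ is solvable. Thus $h(\mathcal S)\ge d$ always holds.

If $\mathcal H_2$ is not solvable, the graph of $\mathcal S$ has no non-adjacent pair. If $\mathcal P$ is not solvable, it has no induced path on three attributes, so its components are complete. If $d\ge4$, it is chordal by Lemma 5.

$\boxed{2.}$ *Sufficiency.* Let $h(\mathcal S)\ge d$, and let $(k_A)$ be a compatible family on the faces. Go through the cliques $W$ that are not faces, in order of increasing cardinality. When $W$ is reached, all its proper subsets carry compatible representations. Since $|W|\ge d$, Lemma 4 provides $k_W$ with these marginals. We obtain a compatible family on all cliques.

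In the first case $N$ is a clique and we are done. In the third case the maximal cliques are pairwise disjoint, and in the fourth they have the running intersection property. Lemma 2 applies to both.

In the second case $\mathcal H_m$ is solvable for every $m\ge2$. The same procedure can then be run through all subsets of $N$.

$\boxed{3.}$ *Occurrence.* The calculus $K(X)=X$ gives $\mathbf U$, and probability measures give $\mathbf C_\infty$. The calculi of Lemma 6 give $\mathbf C_d$ for $4\le d<\infty$, $\mathbf A_3$ and $\mathbf B_4$. In the last of them the order cannot be $3$, since $\mathcal P$ would then be solvable.

For two calculi, the pairs in $K(X)\times K'(X)$ form a calculus, the core of a pair being the union of the two cores. A collection is solvable in this product iff it is solvable in both factors. Indeed, the factors can be solved separately, and data in one factor can be paired with the marginals of any global representation in the other. The remaining classes arise as
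$$\mathbf A_d=\mathbf A_3\cap\mathbf C_d,\qquad \mathbf B_d=\mathbf B_4\cap\mathbf C_d\qquad(4\le d\le\infty).\qquad\square$$

**Consequence 2** In a calculus with cores, solvability is equivalent to the running intersection property iff $\mathcal P$ is solvable and the order is infinite. The order is infinite whenever, over arbitrarily large attribute sets, there are two different representations with the same marginals on all proper subsets.

**Proof:** Combine Proposition 2 and Lemma 3. □

We apply the classification to calculi that contain belief functions. A *coherent lower probability* is the lower envelope, on events, of a nonempty compact set of probability measures. The upper envelope carries the same information. The core is the set of points of positive upper probability.

For $r\ge2$, an *$r$-monotone capacity* is a function $\nu(E)=\sum_{F\subset E}\mu(F)$, where the real masses $\mu(F)$ sum to $1$, $\mu(\emptyset)=0$, and
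$$\sum_{C\subset F\subset D}\mu(F)\ge0\qquad\text{whenever }1\le|C|\le r.\tag{2}$$
This is equivalent to the usual definition [9]. These capacities are supermodular and form a subcalculus of the coherent lower probabilities. Belief functions are those satisfying (2) for all $r$.

**Consequence 3** For coherent lower probabilities, and for 2-monotone capacities, a collection is solvable iff its maximal members are pairwise disjoint. For $r$-monotone capacities with $3\le r<\infty$ this condition is necessary.

**Proof:** The condition describes $\mathbf B_\infty$. All these calculi have infinite order by Example 1. By Proposition 2 it remains to show that $\mathcal H_2$ is solvable in the first two calculi and that $\mathcal P$ is solvable in none.

$\boxed{\text{a}}$ *Two disjoint sets.* For lower probabilities take the envelope of the product measures. For 2-monotone capacities we use a theorem of Bérczi et al. [6]: increasing submodular set functions $\varphi_i$ on $X_i$ with $\varphi_i(\emptyset)=0$ and $\varphi_i(X_i)=1$ are the marginals of an increasing submodular set function on $X_1\times X_2$. Apply it to $\varphi_i(E)=1-\nu_i(X_i\setminus E)$.

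$\boxed{\text{b}}$ *The path, lower probabilities.* Let $X_1=\{0,1\}$ and $X_2=X_3=\{1,2,3\}$. Let $p_1,p_2,p_3$ be the cyclic shifts of $p_1=(\frac23,\frac13,0)$, and $q_1,q_2,q_3$ those of $(\frac13,\frac23,0)$.

On $\{1,2\}$ prescribe the envelope of the products of the uniform measure with the $q_i$. On $\{2,3\}$ prescribe the envelope of the measures $p_i\times\varepsilon_i$. On $X_2$ both give upper probability $\frac23$ to singletons and $1$ to pairs, so they are compatible.

A compact set defining a global envelope would contain a measure $P$ with $P(x_3=1)=1$. Its marginal on $X_2$ is pointwise at most $p_1$, hence equal to $p_1$. The events
$$E_a=\{x_2=1\}\cup\{x_2=2,\ x_1=a\},\qquad a=0,1,$$
each have prescribed upper probability $\frac23$. But $P(E_0)+P(E_1)=\frac53$, a contradiction.

$\boxed{\text{c}}$ *The path, $r$-monotone capacities.* Let $X_1=X_2=E=\{0,\dots,r\}$, $X_3=\{0,1\}$ and $w=1/(r+1)$. On $\{1,2\}$ put mass $w$ on each set $\{i\}\times(E\setminus\{i\})$. On $\{2,3\}$ put mass $w$ on each set $(E\setminus\{i\})\times\{0\}$ and on $E\times\{1\}$, and mass $-w$ on $E\times\{0\}$.

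Condition (2) holds, since a sum containing the negative mass also contains the mass of some $(E\setminus\{i\})\times\{0\}$. Both marginals on $X_2$ have mass $w$ on each $E\setminus\{i\}$, so the data are compatible.

Suppose $\nu$ is a global 2-monotone capacity. Put $T_i=\{x_1=i\}$ and $V_i=\{x_2\ne i,\ x_3=0\}$. Then $\nu(T_i)=\nu(V_i)=w$, and
$$\nu(T_i\cup V_i)\le\nu(x_1=i\text{ or }x_2\ne i)=w.$$
Supermodularity gives $\nu(T_i\cap V_i)\ge w$. These $r+1$ events are disjoint subsets of $\{x_3=0\}$, so $\nu(x_3=0)\ge1$. The prescribed value is $rw<1$, a contradiction. □

The last example shows that Proposition 2 fails if cores are not required.

**Example 2** Consider the superadditive set functions $\nu\ge0$ with $\nu(\emptyset)=0$ and $\nu(X)=1$, with images defined by preimages.

Here $\mathcal H_3$ is not solvable. Prescribe the uniform measure on $\{01,10\}$ on all three members. The three events $\{x_i=0,\ x_{i+1}=1\}$, with indices modulo 3, are disjoint and each has value $\frac12$.

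Nevertheless $\mathcal Z_4$ is solvable. Let $\nu(E)$ be the largest total prescribed value of a family of disjoint nonempty cylinders inside $E$, each based on a member. This function is superadditive and dominates the prescribed values. We must prove the opposite inequality when $E$ is a cylinder over a member $S$.

Nonempty cylinders over opposite members intersect. After merging cylinders over the same member, a family therefore consists of at most two cylinders, over adjacent members. If $E\ne X_N$, none is based on the member opposite to $S$. If $E=X_N$, we may choose $S$ among the members used. So at most one cylinder is not based on $S$, and it is based on a neighbour of $S$.

Enlarge that cylinder to the cylinder over its projection to the attribute shared with $S$. It remains inside $E$ and disjoint from the other cylinder, and its value does not decrease. Superadditivity on $S$ now gives the required bound.

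The only class in Proposition 2 that contains $\mathcal Z_4$ is $\mathbf U$, which also contains $\mathcal H_3$. The class of this example is thus not on the list.

## 5 Conclusion

In a calculus with cores, solvability of every collection is decided by the order of the calculus and by the two collections $\mathcal H_2$ and $\mathcal P$. The five calculi of [15] agree because each has infinite order and can glue two overlapping representations. Bounding the size of the data enlarges the class of usable collections in an exactly known way. Passing from belief functions to $r$-monotone capacities with finite $r\ge2$, or to coherent lower probabilities, rules out all overlaps between maximal members.

Solvability was required here for all finite frames at once, and the answer for fixed small frames may differ. We have not classified calculi without cores. For $r$-monotone capacities with $3\le r<\infty$ we have shown only that the class is $\mathbf A_\infty$ or $\mathbf B_\infty$. It is the latter exactly when any two such capacities on disjoint attribute sets have an $r$-monotone joint extension, a question we leave open.
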